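# THE CENTROID OF THE VERSION SPACE: A SHORT PROOF THAT MARGIN SEPARATES GRADIENT DESCENT FROM RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random interpolating classifier can generalize and still be far worse than a trained one. Anonymous (2027) proved a sharp form of this statement for a two-Gaussian model with signal strength $\gamma$, dimension $d$ and $m$ examples. Guess-and-Check (G&C) has loss $\Theta(1/(\gamma^2m))$, whereas gradient descent (GD) has loss $e^{-\Theta(\gamma^2d)}$. We give a shorter proof, with better constants and without the assumption $m<d$.

The main step bounds the volume of the interpolating set by revealing the examples one at a time. The centroid of the surviving classifiers rarely errs, and when it is correct, convexity ensures that a constant fraction of them survives again. We also shorten the analysis of GD, and we give an elementary proof of the accompanying sample-dependent bound for G&C.

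## 1 INTRODUCTION

An over-parameterized model can fit its training set in many ways. Good test performance may arise because most of these fits are good, or because the optimizer selects an unusually good one. Guess-and-Check, which draws random parameters until they fit the data, is a way to tell the two explanations apart (Chiang et al., 2023; Peleg & Hein, 2024).

Anonymous (2027), henceforth *the source paper*, showed that both effects occur for linear classification of a Gaussian mixture: G&C learns, and GD does exponentially better. Most of the work lies in the two-sided estimate for G&C, which needs a lower bound on the volume of the interpolating set, or *version space*.

The source paper obtains this bound by replacing the spherical prior with a Gaussian one and applying the inequality of Šidák (1967). It then controls the resulting random thresholds with chi-square estimates and a second-order Taylor expansion. Passing from volume to loss takes a stopping-time argument, a density comparison theorem (Dümbgen et al., 2021), an integration by parts and several comparisons of Gaussian tails.

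**Our Contribution** We stay on the sphere and measure every volume relative to a single cap, which consists of the classifiers with loss at most $\epsilon=1/(\gamma^2m)$. By the definition of the loss, a new example removes on average at most an $\epsilon$ fraction of what remains of the cap. The only danger is that one example removes nearly everything. Grünbaum's classical centroid inequality excludes this whenever the centroid classifies that example correctly. Both bounds on the loss then follow from one explicit derivative and two integrals of exponentials. None of the steps in the previous paragraph is needed.

We also reprove the other two theorems of the source paper. For GD, one inequality handles every initialization, so we need neither an auxiliary trajectory nor a growth recursion. For the sample-dependent bound, comparing the stopping times of two independent samples replaces concentration of the VC entropy. We assume no result of the source paper.

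**Related Work** Theisen et al. (2021) study the typical error of a random interpolator. Chen & El Alaoui (2026) prove a large deviation principle for it when $d\to\infty$ with $m/d$ and $\gamma^2d$ fixed. They extract the rate $1/(\gamma^2m)$ in a subsequent limit of strong signal. The only earlier proof of the non-asymptotic theorem known to us is that of the source paper, and we keep its plan of combining a volume bound with a first-moment estimate. The same plan underlies the theory of posterior contraction (Ghosal et al., 2000; Castillo, 2008).

Adding constraints one at a time, while ruling out very deep cuts, is a familiar method for random perceptrons (Talagrand, 1999; Perkins & Xu, 2021). The centroid of the version space is the *Bayes point* of Herbrich et al. (2001). Gilad-Bachrach et al. (2004) and Bernstein et al. (2021) use centroid inequalities to bound its error by that of the majority vote or of a random interpolator. We argue in the reverse direction: we first show that the centroid is accurate, and deduce that many interpolators exist.

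Comparing GD with a multiple of the class mean through Jensen's inequality is an idea of the source paper (its Lemma 3), where it is applied to zero initialization. Our proof of the sample-dependent bound adapts the double-sample method (Vapnik & Chervonenkis, 1971; Blumer et al., 1989), whose data-dependent versions go back to Shawe-Taylor et al. (1998). The product bound on pattern counts and the final dyadic union bound also appear in the source paper.

## 2 SETUP

A sample $S=((x_i,y_i))_{i=1}^m$ is drawn i.i.d. from a distribution $\mathcal D$ with labels in $\{-1,+1\}$. Each parameter $\theta$ defines a classifier $h_\theta$. We write

$$L(\theta)=\Pr_{(x,y)\sim\mathcal D}[h_\theta(x)\ne y],\qquad \mathcal I(S)=\{\theta: h_\theta(x_i)=y_i\text{ for all }i\le m\}$$

for the population loss and the interpolating set. Logarithms are natural.

### 2.1 GUESS-AND-CHECK (G&C)

G&C draws $\theta^{(1)},\theta^{(2)},\dots$ i.i.d. from a prior $P$, independently of $S$. It stops at the first index $\tau$ with $\theta^{(\tau)}\in\mathcal I(S)$ and returns $\widehat\theta_{\rm GC}=\theta^{(\tau)}$. Put $p(S)=P(\mathcal I(S))$. If $p(S)>0$, the search ends almost surely and its output has law $P(\,\cdot\mid\mathcal I(S))$.

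The *pattern* of $\theta$ on $S$ is $(h_\theta(x_i))_{i\le m}$. Let $N(S)$ be the number of distinct patterns among the first $\tau$ draws.

### 2.2 GRADIENT DESCENT (GD)

For linear classifiers $h_\theta(x)=\operatorname{sign}\langle\theta,x\rangle$, put $z_i=y_ix_i$ and $\ell(a)=\log(1+e^{-a})$. GD with step size $\eta$ is the iteration

$$\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t),\qquad F(\theta)=\frac1m\sum_{i=1}^m\ell(\langle\theta,z_i\rangle).$$

## 3 THEORETICAL ANALYSIS

We state the results informally here and with explicit constants in the appendices. The theorems are numbered as in the source paper, and each of our formal Theorems 4–6 implies its counterpart there.

### 3.1 GENERALIZATION BOUND FOR REJECTION SAMPLING

The first result holds for any prior and any distribution. Section B contains the formal statement and its proof.

**Theorem 1 (Informal).** If G&C terminates almost surely, then with probability at least $1-\delta$ its loss is $O(\log(2N(S)/\delta)/m)$.

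### 3.2 GAUSSIAN MODEL

Fix $\mu\in\mathbb R^d$ with $\|\mu\|=\gamma$. The label $y$ is uniform, and $x=y\mu+n/\sqrt d$ with independent noise $n\sim\mathcal N(0,I_d)$. Hence the $z_i$ are i.i.d. $\mathcal N(\mu,I_d/d)$. Classifiers are linear, and $P$ is uniform on $\mathbb S^{d-1}$. In this model we always assume

$$0<\gamma\le1,\qquad \gamma^2d\ge16\log(4m).\tag{1}$$

The separation consists of the next two theorems, which are proved in Section A.

**Theorem 2 (Informal).** If $\gamma^2m$ exceeds an absolute constant, then $L(\widehat\theta_{\rm GC})=\Theta(1/(\gamma^2m))$ with probability at least $2/3$.

**Theorem 3 (Informal).** If $\gamma^2m\ge1$, $\eta\le1$ and $\|\theta_0\|=O(1/\gamma)$, then $\mathbb E L(\theta_T)=e^{-\Theta(\gamma^2d)}$ once $\eta T$ exceeds a constant multiple of $1/\gamma^2$.

## 4 DISCUSSION

The proof for G&C contains the mechanism that makes GD succeed. Any vector whose angle with $\mu$ is bounded below $\pi/2$ has exponentially small loss. GD finds such a vector. By Lemma 3, the centroid of the interpolators in the cap is another one, provided they occupy enough of the cap. A single random interpolator has a large component orthogonal to $\mu$, which averaging mostly cancels.

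The volume argument relies on convexity, so it does not extend directly to neural networks. The constants in our two bounds for G&C also remain far apart, and we have not tried to optimize them.

## A PROOFS FOR THE GAUSSIAN MODEL

Let $\phi$ and $\overline\Phi$ be the standard normal density and upper tail. For $\theta\ne0$,

$$L(\theta)=\overline\Phi(Q(\theta)),\qquad Q(\theta):=\frac{\sqrt d\,\langle\mu,\theta\rangle}{\|\theta\|}.$$

Put $\kappa(q)=q\overline\Phi(q)/\phi(q)$. The Mills ratio bounds (Gordon, 1941) state that

$$\frac{q^2}{1+q^2}\le\kappa(q)\le1\qquad(q\ge0).\tag{2}$$

The lower bound gives $\overline\Phi(3)>1/1024$, and also $\overline\Phi(q)\ge e^{-q^2}$ for $q\ge2$. We further use the standard bound $\overline\Phi(q)\le e^{-q^2/2}$ for $q\ge0$.

### A.1 PROOF OF THEOREM 2

**Theorem 4.** Assume (1) and $\gamma^2m\ge1024$. With probability at least $2/3$ over the sample and the draws, G&C terminates and

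$$\frac{e^{-25}}{\gamma^2m}\le L(\widehat\theta_{\rm GC})\le\frac{21}{\gamma^2m}.$$

The source paper has the constants $e^{-40}/(128\sqrt{21})$ and $63$, under the stronger assumptions $\gamma^2d>32\log(32m)$ and $1024/\gamma^2<m<d$.

Throughout the proof, let

$$k=\frac1{\gamma^2}\ge1,\qquad\epsilon=\frac km,\qquad C=\{\theta\in\mathbb S^{d-1}:L(\theta)\le\epsilon\},\qquad p_0=e^{-8k}P(C).$$

Define $b$ by $\overline\Phi(b)=\epsilon$. Then $b>3$, and $C$ is the cap $\{Q\ge b\}$. Note also that (1) gives $d>100$.

We need two lemmas. The first says that enough of the cap survives the sample. Its proof is in Section A.1.1.

**Lemma 1 (Volume).** $\Pr_S[p(S)<p_0]\le\frac14+\frac1{40}$.

The second describes the loss of a single draw from the prior.

**Lemma 2 (Density of the loss).** For $\theta\sim P$, the density $g$ of $W=\log(eL(\theta)/\epsilon)$ satisfies

$$g(w)\le P(C)\,e^{kw/2}\quad(w\le0),\qquad g(w)\le P(C)\,e^{2kw}\quad(w\ge0).$$

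Moreover, $P(C)\ge(\epsilon/e)^{2k}$.

*Proof.* A coordinate of $\theta$ has density proportional to $(1-t^2)^{(d-3)/2}$ on $(-1,1)$, and $Q$ is distributed as $\sqrt{d/k}$ times a coordinate. Change variables by $\overline\Phi(q)=\epsilon e^{w-1}$, so that $dq/dw=-\overline\Phi(q)/\phi(q)$. On the interval where $kq^2<d$, the density $g(w)$ is proportional to $(1-kq^2/d)^{(d-3)/2}e^{q^2/2}e^w$, and elsewhere it vanishes. On this interval the slope of $\log g$ is

$$(\log g)'(w)=1-\kappa(q)+\kappa(q)K,\qquad K:=k\,\frac{d-3}{d-kq^2}.$$

By (2), the slope is a convex combination of $1$ and $K$ whenever $q\ge0$.

- If $w\le1$, then $q>3$. Thus $K\ge k$ and $\kappa\ge1/2$, so the slope is at least $k/2$.
- If $w\ge0$ and $q\ge0$, then $e^{-q^2/2}\ge\epsilon/e\ge1/(4m)$, so $kq^2\le d/8$ by (1). In particular, $[0,1]$ lies in the interval. Also $K\le2k$, so the slope is at most $2k$.
- If $q<0$, then $\kappa<0$, and the slope exceeds $1$ only if $K<1$. That forces $q^2<3$, whence $|\kappa|\le\sqrt3/\phi(\sqrt3)<20$. Since $1-K\le3/d$, the slope is at most $1+60/d\le2k$.

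The first case gives $g(0)\le\int_0^1g\le P(C)$. Integrating the slope from $0$ now yields both density bounds. Finally, $L\ge1/2$ on a hemisphere and $L\le1$ everywhere, so

$$\frac12\le\int_0^{\log(e/\epsilon)}g(w)\,dw\le\frac{P(C)}{2k}\left(\frac e\epsilon\right)^{2k}.\qquad\square$$

A fixed $\theta$ interpolates with probability $(1-L(\theta))^m\le e^{-mL(\theta)}$. Hence, for every measurable $B\subseteq\mathbb S^{d-1}$, Fubini's theorem gives

$$\Pr\big[\widehat\theta_{\rm GC}\in B,\ p(S)\ge p_0\big]\le\frac{\mathbb E_S\,P(B\cap\mathcal I(S))}{p_0}\le\frac{e^{8k}}{P(C)}\int_Be^{-mL}\,dP.\tag{3}$$

When we insert Lemma 2, the factor $P(C)$ cancels.

**Upper bound.** Take $B=\{L>e^3\epsilon\}=\{W>4\}$. On this set, $mL=ke^3e^{W-4}\ge20k(W-3)$. So (3) is at most

$$\int_4^\infty e^{8k+2kw-20k(w-3)}\,dw=\frac{e^{-4k}}{18k}.$$

**Lower bound.** Take $B=\{L<e^{-25}\epsilon\}=\{W<-24\}$. Since $e^{-mL}\le1$, (3) is at most

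$$\int_{-\infty}^{-24}e^{8k+kw/2}\,dw=\frac{2e^{-4k}}k.$$

As $e^3<21$ and $k\ge1$, the conclusion of Theorem 4 fails with probability at most

$$\frac14+\frac1{40}+\Big(2+\frac1{18}\Big)e^{-4}<0.32<\frac13.\qquad\square$$

#### A.1.1 PROOF OF LEMMA 1

For $A\subseteq\mathbb S^{d-1}$ with $P(A)>0$, call $c(A)=\mathbb E_P[\theta\mid\theta\in A]$ its *centroid*. We first show that every large subset of the cap has an accurate centroid.

**Lemma 3 (Centroid).** If $A\subseteq C$ and $P(A)\ge p_0$, then $c(A)\ne0$ and $Q(c(A))\ge\gamma\sqrt{d/8}$. Consequently, $L(c(A))\le1/(40m)$.

*Proof.* The uniform measure on the sphere satisfies $\mathbb E_Pe^{\langle v,\theta\rangle}\le e^{\|v\|^2/(2d)}$. To see this, write $H\sim\mathcal N(0,I_d/d)$ as $\|H\|\theta$ with independent factors. Since $\mathbb E\|H\|^{2j}\ge1$, the even moments of $\langle v,\theta\rangle$ are at most those of $\langle v,H\rangle$, and the odd moments vanish.

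Write $c=c(A)$ and take $v=dc$. Jensen's inequality on $A$ gives

$$P(A)\,e^{d\|c\|^2}\le\mathbb E_Pe^{d\langle c,\theta\rangle}\le e^{d\|c\|^2/2}.$$

Using $P(C)\ge(\epsilon/e)^{2k}$, then $\epsilon\ge e^{-b^2}$ and $b>3$, we obtain

$$d\|c\|^2\le2\log\frac1{p_0}\le2k(10+2b^2)\le8kb^2.$$

On the other hand, $\sqrt d\langle\mu,c\rangle\ge b$, because this linear inequality holds throughout $C$. So $c\neq0$ and

$$Q(c)\ge\frac b{\|c\|}\ge\sqrt{\frac d{8k}}\ge\sqrt{2\log(4m)}>4.$$

By (2), $L(c)\le\phi(Q(c))/4\le1/(16\sqrt{2\pi}\,m)\le1/(40m)$. $\square$

We use the following classical fact.

> **Grünbaum's inequality** (Grünbaum, 1960). A closed half-space that contains the center of mass of a convex body in $\mathbb R^d$ contains at least a $1/e$ fraction of its volume.

Suppose $A$ is the intersection of the sphere with a convex cone, and $P(A)>0$. The part of the cone inside the unit ball is convex. A uniform point in it has direction distributed as $P(\cdot\mid A)$ and an independent radius, so its center of mass is a positive multiple of $c(A)$. Since boundaries have measure zero, Grünbaum's inequality gives

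$$\langle c(A),z\rangle>0\quad\Longrightarrow\quad P\big(\langle\theta,z\rangle>0\mid A\big)\ge1/e.\tag{4}$$

Now reveal the examples in order. Set

$$A_0=C,\qquad A_i=\{\theta\in A_{i-1}:\langle\theta,z_i\rangle>0\},\qquad r_i=1-\frac{P(A_i)}{P(A_{i-1})},$$

with $r_i=0$ if $P(A_{i-1})=0$. Each $A_i$ is the intersection of the sphere with a convex cone, and $z_i$ is independent of $A_{i-1}$. Consider two events.

1. *The removed fractions satisfy $\sum_ir_i\le4k$.* Every member of $A_{i-1}$ has loss at most $\epsilon$, so $\mathbb Er_i\le\epsilon=k/m$. By Markov's inequality, this event fails with probability at most $1/4$.
2. *For every $i$ with $P(A_{i-1})\ge p_0$, we have $\langle c(A_{i-1}),z_i\rangle>0$.* By Lemma 3 and a union bound, this event fails with probability at most $1/40$.

Assume both events hold. We show by induction that $P(A_i)\ge p_0$, which is clear for $i=0$. If it holds for all indices below $i$, then the second event and (4) give $r_j\le1-1/e$ for all $j\le i$. Since $1-r\ge e^{-2r}$ on $[0,1-1/e]$, the first event gives

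$$P(A_i)=P(C)\prod_{j\le i}(1-r_j)\ge P(C)\,e^{-2\sum_{j\le i}r_j}\ge P(C)\,e^{-8k}=p_0.$$

Because $A_m\subseteq\mathcal I(S)$, we conclude that $p(S)\ge p_0$. $\square$

### A.2 PROOF OF THEOREM 3

**Theorem 5.** Assume (1) and $\gamma^2m\ge1$. Run GD with $0<\eta\le1$ and $\|\theta_0\|\le R$. If

$$\eta T>\frac{168R}{\gamma}\,e^{81\gamma R},\tag{5}$$

then

$$e^{-\gamma^2d}\le\mathbb E L(\theta_T)\le4e^{-\gamma^2d/392}.$$

The source paper obtains the bounds $e^{-\gamma^2d}/(2\sqrt{2\pi})$ and $4e^{-\gamma^2d/1152}$, assuming $m<d$, $\eta\le2/5$ and $\eta T\ge e^{900\gamma R}/(9\gamma^2)$. Its condition on $\eta T$ implies (5), because $e^x>2x$ gives $e^{819\gamma R}/9>182\gamma R$.

*Proof.* Every classifier has loss at least $\overline\Phi(\gamma\sqrt d)\ge e^{-\gamma^2d}$, which is the lower bound. For the upper bound, put $u=\mu/\gamma$ and $\bar z=\frac1m\sum_iz_i$, and suppose that

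$$\min_i\langle u,z_i\rangle\ge\frac\gamma2,\qquad\|\bar z\|\le2\gamma,\qquad\Big(\frac1m\sum_i\|z_i\|^2\Big)^{1/2}\le2.\tag{6}$$

We check at the end that (6) fails with probability at most $3e^{-\gamma^2d/16}$.

Since $0\le\ell''\le1/4$, the function $F$ is convex and $1$-smooth. Smoothness gives $\eta\|\nabla F(\theta_t)\|^2\le2(F(\theta_t)-F(\theta_{t+1}))$. Expanding the square and using convexity, we get for every $v$

$$\|\theta_{t+1}-v\|^2\le\|\theta_t-v\|^2-2\eta\big(F(\theta_{t+1})-F(v)\big).$$

The values $F(\theta_t)$ are nonincreasing, so summing yields the standard estimate

$$2\eta T\big(F(\theta_T)-F(v)\big)\le\|\theta_0-v\|^2-\|\theta_T-v\|^2.$$

Write $\rho=\|\theta_T\|$ and take $v=su$ with $s\ge0$. By Jensen's inequality and (6), we have $F(\theta_T)\ge\ell(\langle\theta_T,\bar z\rangle)\ge\ell(2\gamma\rho)$ and $F(su)\le\ell(\gamma s/2)$. Hence

$$2\eta T\big[\ell(2\gamma\rho)-\ell(\gamma s/2)\big]\le R^2-\rho^2+2s\big(R+\langle\theta_T,u\rangle\big).\tag{7}$$

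Two choices of $s$ control the norm and the direction of $\theta_T$.

**The norm.** Suppose that $\rho\le20R$, and take $s=4\rho+2/\gamma$. For $a\ge0$ we have $\ell(a)-\ell(a+1)\ge1/(1+e^{a+1})\ge e^{-a}/4$. So (7) gives

$$\frac{\eta T}2e^{-40\gamma R}\le R^2+42R\Big(80R+\frac2\gamma\Big)\le\frac{84R}\gamma(1+41\gamma R)\le\frac{84R}\gamma e^{41\gamma R}.$$

This contradicts (5). Therefore $\rho>20R$.

**The direction.** Take $s=4\rho$. The left side of (7) vanishes, and

$$\frac{\langle\theta_T,u\rangle}\rho\ge\frac18\Big(1-\frac{R^2}{\rho^2}\Big)-\frac R\rho\ge\frac18\cdot\frac{399}{400}-\frac1{20}>\frac1{14}.$$

Thus (6) implies $L(\theta_T)\le\overline\Phi(\gamma\sqrt d/14)\le e^{-\gamma^2d/392}$. Adding the failure probability of (6) gives the upper bound.

**Proof of (6).** The first condition fails with probability at most $me^{-\gamma^2d/8}\le e^{-\gamma^2d/16}$. For the others we use Gaussian concentration: a $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$ (Boucheron et al., 2013, Theorem 5.6).

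Both remaining quantities in (6) are $(md)^{-1/2}$-Lipschitz functions of the standard Gaussian vector $(\sqrt d(z_i-\mu))_{i\le m}$. Their second moments are $\gamma^2+1/m\le2\gamma^2$ and $\gamma^2+1\le2$, so their means are at most $\sqrt2\gamma$ and $\sqrt2$. Taking $t=\gamma/2$ shows that each condition fails with probability at most $e^{-m\gamma^2d/8}\le e^{-\gamma^2d/16}$. $\square$

## B GENERALIZATION BOUND FOR G&C

In this section the prior, the distribution and the classifiers are arbitrary.

**Theorem 6.** Suppose G&C terminates almost surely, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the sample and the draws,

$$L(\widehat\theta_{\rm GC})\le\frac{16}m\log\frac{16N(S)^2}\delta.$$

The corresponding bound in the source paper is $\frac{48}m\log(40N(S)^2/\delta)$.

*Proof.* Condition on the sequence of draws, so that $\tau=\tau(S)$ depends only on the sample. Fix an integer $n\ge1$ and a number $a>0$. Let $E$ be the set of samples with $\tau<\infty$, $N(S)\le n$ and $L(\theta^{(\tau)})>a$. We claim that

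$$\alpha:=\Pr[S\in E]\le2ne^{-ma/16}.\tag{8}$$

Let $S'$ be an independent copy of $S$. By symmetry, the event

$$G=\{S\in E,\ S'\in E,\ \tau(S)\le\tau(S')\}$$

has probability at least $\alpha^2/2$. Let $J$ count the mistakes of $\theta^{(\tau(S))}$ on $S'$. Given any $S\in E$, it is binomial with mean above $ma$. Chernoff's bound therefore gives $\Pr[G,\ J\le ma/2]\le e^{-ma/8}$.

Call an index $t$ *new* if the pattern of $\theta^{(t)}$ on the joint sample $(S,S')$ differs from those of all earlier draws. On $G$, the first $\tau(S)$ draws have at most $n$ patterns on $S$ and at most $n$ on $S'$, hence at most $n^2$ joint patterns. So if $G$ holds and $J>ma/2$, the draw at one of the first $n^2$ new indices makes more than $ma/2$ mistakes on the joint sample, all of them in $S'$.

To bound the probability of this last event, exchange the $i$-th examples of $S$ and $S'$ with probability $1/2$, independently for each $i$. This preserves the law of $(S,S')$, the set of new indices, and the total number of mistakes of each draw. For a draw with more than $ma/2$ mistakes, all of them land in $S'$ with probability at most $2^{-ma/2}$. A union bound over the first $n^2$ new indices gives

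$$\frac{\alpha^2}2\le e^{-ma/8}+n^22^{-ma/2}\le2n^2e^{-ma/8},$$

which proves (8).

Apply (8) for $n=1,2,4,\dots$ with $a=\frac{16}m\log(4n^2/\delta)$. The resulting failure bounds $\delta/(2n)$ sum to $\delta$. Outside these failures, choosing the power of two with $N(S)\le n<2N(S)$ gives the stated inequality whenever $\tau<\infty$. Averaging over the draws completes the proof. $\square$
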